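# Global Prescribed-Time Newton Extremum Seeking for Quadratic Maps with Unknown Constant Delays of Any Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider prescribed-time extremum seeking for static maps whose inputs have distinct constant delays. For a scalar quadratic map with a known delay $D$, Espitia, Poveda and Krstić used bounded time-periodic gains to obtain local, approximate convergence on compact time intervals, after a time exceeding $6D$. We give an algorithm with a bounded time-periodic gain and fixed dither frequencies that needs neither the delays nor a bound on them. For every concave quadratic map with a known positive lower bound on its curvature, and for every initial history, the estimate equals the maximizer at all times after $D+T^\star$. Here $D$ is the largest delay and $T^\star>0$ is arbitrary. The dither carries a copy of the estimate through the delay, so a short record of the output reveals the point at which it was produced. No deterministic controller can guarantee settling before $D$, and none with a fixed periodic dither achieves $D+T^\star$ for all delays. We also prove global robustness to small measurement noise, local practical convergence from constant histories for smooth non-quadratic maps, and exact convergence for strongly concave polynomials with a known bound on the degree.

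## I. Introduction

### A. Literature on extremum seeking

Extremum seeking (ES) optimizes an unknown map by perturbing its input and observing its output. Local stability was proved in [1] and non-local stability in [2]. Newton-based schemes [3], [4] read both the gradient and the Hessian from the harmonics of the output, which makes the local convergence rate independent of the Hessian. Phasor ES [5] estimates the amplitude and phase of the response in order to tolerate phase lag in the plant.

### B. Literature on ES with delays

Known delays, possibly different in each channel, are compensated by predictors in [6] and by sequential predictors in [7]. A known delay with a small time-varying uncertainty is treated in [8] for quadratic maps and in [9] for more general maps. Jbara, Fridman and Yang [10] allow a large unknown time-varying delay in discrete time. They obtain semi-global exponential convergence for quadratic maps by slowing the algorithm according to a known delay bound. Each of these designs uses the delay or a bound on it.

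### C. Literature on finite-in-time ES

Practical finite-time and fixed-time convergence are obtained with nonsmooth feedback in [11], [12]. Prescribed-time ES with unbounded gains and frequencies is developed in [13] for known delays, and an unbiased version is given in [14].

Dead-beat convergence is also possible with bounded gains, if they are periodic and act on a delayed state. The mechanism appears in Hale and Verduyn Lunel [15, pp. 87–88] and was developed for control design in [16]–[18]. Zhang, Fridman and Wang [19] use it to stabilize nilpotent linear systems with an unknown delay of known bound.

The closest work to ours is that of Espitia, Poveda and Krstić [20], who brought this mechanism to ES under the name KHV (Karafyllis, Hale, Verduyn Lunel). They leave open both semi-global convergence and guarantees on unbounded time intervals.

### D. Contributions

We keep the KHV update and redesign the probing and the estimation. For quadratic maps, the two main theorems compare as follows.

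| | [20, Theorem 1] | Theorem 1 below |
|---|---|---|
| Inputs | one | any number |
| Constant delays | known | distinct, unknown, no known bound |
| Initial conditions | local | arbitrary |
| Hessian information | accurate initial estimate | lower bound on the curvature |
| Horizon | compact | infinite |
| Final estimation error | small, at high frequency | zero, at fixed frequencies |
| Settling time | more than $6D$ | $D+T^\star$, for any $T^\star>0$ |

Thus both goals left open in [20] are reached, by a different algorithm. Theorem 2 treats small noise and, locally, non-quadratic maps, with error bounds whose residual terms do not depend on the delays. Theorem 3 shows that the term $D$ is unavoidable and that no fixed periodic dither can give Theorem 1. Theorem 4 extends Theorem 1 to strongly concave polynomials of bounded degree.

It is known that a quadratic map can be identified by an initial experiment; see the discussion in [20] and [8, Remark 1]. Such an experiment needs a prepared initial state and a way to match outputs with inputs. Our algorithm has neither. It is periodic, starts from any state, and remembers less than $T^\star$ units of time, however long the delays are.

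The ingredient that we believe is new is to transmit the estimate through the unknown map itself, as the amplitude of one dither tone. This plays the role of a time stamp in networked control [21], but needs no communication channel. We borrow the harmonic estimates of the derivatives from [4], the dead-beat pulse from [15], [16], [20], phase recovery from pilot tones and second harmonics from communications [22], and the running median from [23]. Acting and waiting intervals of unequal length are also used in [19].

Unlike [10], we require constant delays. Unlike [10], [14], we keep the dither on, so exact convergence concerns the estimate and not the applied input.

### E. Organization

Section II states the problem and explains the idea. Section III gives the algorithm and three lemmas. Section IV contains the main result, its robustness, its limits and its extension. Section V works out an example and Section VI concludes.

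**Notation:** We write $\mathrm j=\sqrt{-1}$. The Euclidean, maximum and $\ell^1$ norms are $|\cdot|$, $|\cdot|_\infty$ and $|\cdot|_1$. For a matrix, $\|\cdot\|$ is the spectral norm. For a continuous function on a compact interval, $\|\phi\|=\max_s|\phi(s)|_\infty$. The mean over all angular variables is $\langle\cdot\rangle$. For $r>0$ and $c\in\mathbb C$, let $\Pi_r(c)=c/\max\{|c|,r\}$. This is the projection of $c/r$ onto the unit disc, so it is $1/r$-Lipschitz.

## II. Preliminaries and problem description

The measured output is
$$y(t)=Q\big(\theta_1(t-D_1),\dots,\theta_n(t-D_n)\big),\qquad D=\max_i D_i, \tag{1}$$
where $Q$ and the constants $D_i\ge0$ are unknown. An output delay is covered by adding it to every $D_i$.

For $\mu>0$, let $\mathcal P_d(\mu)$ be the set of real polynomials on $\mathbb R^n$ of degree at most $d$ that satisfy $\nabla^2Q\le-\mu I$ everywhere. Each has a unique maximizer $\theta^\star$. Our main class is $\mathcal P_2(\mu)$, whose members are
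$$Q(x)=y^\star+\tfrac12(x-\theta^\star)^\top H(x-\theta^\star),\qquad H=H^\top\le-\mu I. \tag{2}$$
The designer knows $n$ and $\mu$. We write $\hat\theta$ for the estimate of $\theta^\star$, and $\tilde\theta=\hat\theta-\theta^\star$.

### A. Preliminaries on KHV extremum seeking

Theorem 1 of [20] concerns (1), (2) with $n=1$ and $D$ known. Its design time $T_e$ must exceed a multiple of $D$ that depends on the phases of the gains and is at least $4D$. The conclusion is that, for initial data near the equilibrium, any small $\nu>0$ and any large finite $\bar T$, a sufficiently fast dither gives $|\tilde\theta|\le\nu$ on $[T_e+2D,\bar T]$. A class-$\mathcal K_\infty$ bound holds on $[0,\bar T]$ up to the same error $\nu$. The multivariable result of [20] is for maps without delay.

### B. Discussion of the role of the delay

For the map (2) and any point $p$,
$$\theta^\star=p-H^{-1}g,\qquad g=\nabla Q(p). \tag{3}$$
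Delay-compensated Newton schemes use the delay twice in applying (3). They need the phase of the delayed dither in order to extract $g$ and $H$. They also need the *base point* $p$, that is, the past estimate at which the present output was generated.

The phase depends only on the delay modulo the dither period. The base point is the harder difficulty, because it may be older than anything the controller remembers.

### C. Towards a design that does not use the delay

*1) Key idea: a dither that carries its base point.* Let $n=1$, fix $p$, and apply
$$\theta(t)=p+a(\cos\omega t+\cos4\omega t+p\cos16\omega t).$$
With $\zeta=e^{\mathrm j\omega(t-D)}$, the components of $y$ at the frequencies $\omega$, $2\omega$, $5\omega$, $17\omega$ are
$$\tfrac a2\,g\,\zeta,\qquad \tfrac{a^2}8H\zeta^2,\qquad \tfrac{a^2}4H\zeta^5,\qquad \tfrac{a^2}4Hp\,\zeta^{17}. \tag{4}$$
Since $H<0$, the second and third components determine $H$, $\zeta^2$ and $\zeta^5$, and hence $\zeta$. The first then gives $g$ and the last gives $p$. So (3) can be evaluated from one period of $y$ alone.

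This calculation fails while $p$ is moving, and the controller does not know when that motion reaches the output. We therefore move the estimate only during short pulses, and take a median over enough periods to discard the affected ones.

*2) Time-periodic gain and frequencies.* Given $T^\star>0$, set
$$h=\frac{T^\star}{8n+3},\qquad P=(4n+1)h,\qquad \omega=\frac{2\pi}h, \tag{5}$$
so that $T^\star=2P+h$. Call the intervals $(kP-h,kP)$, $k\in\mathbb Z$, *pulses*, and define
$$\mathcal K(t)=\begin{cases}\frac2h\sin^2(\pi t/h)&\text{on the pulses},\\0&\text{elsewhere}.\end{cases} \tag{6}$$
This gain is $C^1$, nonnegative, $P$-periodic and bounded by $2/h$. Its integral over each pulse is one.

Let $N=2d$, where $d\ge2$ bounds the degree of the map. Choose positive integers $k_1,\dots,k_n$ such that the vector $\kappa\in\mathbb Z^{3n}$ with blocks $(k_i,Nk_i,N^2k_i)$ satisfies
$$m\cdot\kappa\ne0\qquad\text{for all } m\in\mathbb Z^{3n}\text{ with }0<|m|_1\le2d. \tag{7}$$
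One choice is $k_i=N^{3(i-1)}$. Indeed, in an integer relation among distinct powers of $N$, the lowest nonzero coefficient is divisible by $N$. The bound $|m|_1\le N$ then forces all other coefficients to vanish, which is impossible.

Finally, fix an integer $L>2dN^2\max_ik_i$. The integers $m\cdot\kappa$ with $|m|_1\le d$ are then distinct modulo $L$.

**Remark 1.** For fixed $d$, one can take $\max_i k_i=O(n^{2d-1})$ by choosing the $k_i$ successively. If the last nonzero block of $m$ is the $i$th, the argument above shows that $k_i$ has a nonzero coefficient in $m\cdot\kappa$. So $m$ excludes at most one value of $k_i$, and there are $O(n^{2d-1})$ such vectors $m$.

## III. Delay-independent prescribed-time Newton extremum seeking

Fix $a\in(0,1)$. The algorithm is
$$\theta_i(t)=\hat\theta_i(t)+a\big[\cos(k_i\omega t)+\cos(Nk_i\omega t)+\hat\theta_i(t)\cos(N^2k_i\omega t)\big], \tag{8}$$
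$$\dot{\hat\theta}(t)=-\mathcal K(t)\big[\hat\theta(t-h)-\eta(t)\big], \tag{9}$$
$$\eta(t)=\operatorname{med}\{\Phi(t),\Phi(t-h),\dots,\Phi(t-4nh)\}, \tag{10}$$
where the median is taken in each coordinate. The signal $\Phi(t)$ is computed from $L$ delayed samples of $y$. First form the harmonics and the phase estimates
$$c_k(t)=\frac1L\sum_{l=1}^Ly\Big(t-\frac{lh}L\Big)e^{2\pi\mathrm jkl/L}, \tag{11}$$
$$z_i=\Pi_{\mu a^2/4}\big(-c_{(N+1)k_i}\big)\Big(\overline{\Pi_{\mu a^2/8}(-c_{2k_i})}\Big)^{N/2}. \tag{12}$$
For quadratic maps ($d=2$, $N=4$), set
$$\hat g_i=\tfrac2a\operatorname{Re}(c_{k_i}\bar z_i),\quad \hat H_{ii}=\tfrac8{a^2}\operatorname{Re}(c_{2k_i}\bar z_i^2),\quad \hat H_{il}=\tfrac4{a^2}\operatorname{Re}(c_{k_i+k_l}\bar z_i\bar z_l)\ \ (i\ne l), \tag{13}$$
$$\hat b_i=\tfrac4{a^2}\operatorname{Re}(c_{17k_i}\bar z_i^{17}),\qquad \hat p_i=\frac{\hat b_i}{\min\{\hat H_{ii},-\mu\}}, \tag{14}$$
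$$\Phi=\hat p-[\hat H]_\mu^{-1}\hat g. \tag{15}$$
Here $[\hat H]_\mu$ is obtained by replacing each eigenvalue $\lambda$ of $\hat H$ with $\min\{\lambda,-\mu\}$. This is the Frobenius projection onto the closed convex set $\{H=H^\top\le-\mu I\}$, so it is nonexpansive in the Frobenius norm.

No denominator can vanish, and $\Phi$ is a locally Lipschitz function of the samples on all of $\mathbb R^L$. The controller uses finitely many pointwise delays, none longer than $P$.

The initial data are a time $t_0\in\mathbb R$ and a continuous function $\phi$, with $\hat\theta=\phi$ on $[t_0-D-P,t_0]$. As in [20], the past values of $\theta$ and $y$ are given by the same formulas as their future values, unless stated otherwise.

The right-hand side of (9) involves $\hat\theta$ only at times up to $t-h/L$. Integrating in steps of length $h/L$ therefore gives a unique solution on $[t_0,\infty)$, for every continuous $Q$.

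*1) Exact recovery of the maximizer.* Call a time $t$ *clean, with base point $p$,* if for every $i$
$$\hat\theta_i(s)=p_i\qquad\text{for all }s\in[t-h-D_i,\;t-D_i].$$
For $Q\in\mathcal P_d(\mu)$, introduce angles $\alpha_i,\beta_i,\gamma_i$, collect them in $\vartheta\in\mathbb R^{3n}$, and expand
$$F(\vartheta)=Q\big((p_i+a\cos\alpha_i+a\cos\beta_i+ap_i\cos\gamma_i)_{i=1}^n\big)=\sum_{|m|_1\le d}F_me^{\mathrm jm\cdot\vartheta}. \tag{16}$$
Since $F$ is even in each angle, $F_m=\langle F\prod_l\cos(m_l\vartheta_l)\rangle$ is real. We write $F^i_{200}$, for example, for the coefficient whose $i$th block is $(2,0,0)$ and whose other blocks vanish. We also put $\ell_i(m)=m_{i1}+Nm_{i2}+N^2m_{i3}$.

For a smooth function $f$, evaluated along with its derivatives at $x+A\cos\alpha$, integration by parts gives
$$\langle f\cos\alpha\rangle=A\langle f'\sin^2\alpha\rangle,\quad \langle f\sin^2\alpha\cos\alpha\rangle=\tfrac A3\langle f'\sin^4\alpha\rangle,\quad \langle f\cos2\alpha\rangle=\tfrac{A^2}3\langle f''\sin^4\alpha\rangle. \tag{17}$$

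**Lemma 1.** *Let $Q\in\mathcal P_d(\mu)$, let $t$ be clean with base point $p$, and put $\zeta_i=e^{\mathrm jk_i\omega(t-D_i)}$. Then*
$$c_{m\cdot\kappa}(t)=F_m\prod_i\zeta_i^{\ell_i(m)}\quad(|m|_1\le d),\qquad z_i(t)=\zeta_i. \tag{18}$$
*If $d=2$, then $\hat g=\nabla Q(p)$, $\hat H=H$, $\hat p=p$ and $\Phi(t)=\theta^\star$.*

*Proof.* By (1), (8) and (16), for $s\in[0,h]$,
$$y(t-s)=\sum_{|m|_1\le d}F_m\Big(\prod_i\zeta_i^{\ell_i(m)}\Big)e^{-\mathrm j(m\cdot\kappa)\omega s}.$$
The integers $m\cdot\kappa$ are distinct modulo $L$, so (11) gives the first identity.

Write $Q_{ii}=\partial_i^2Q\le-\mu$. By (17),
$$F^i_{200}=\tfrac{a^2}3\langle Q_{ii}\sin^4\alpha_i\rangle\le-\tfrac{\mu a^2}8,\qquad F^i_{110}=a^2\langle Q_{ii}\sin^2\alpha_i\sin^2\beta_i\rangle\le-\tfrac{\mu a^2}4.$$
The two projections in (12) thus equal $\zeta_i^{N+1}$ and $\zeta_i^2$, respectively. Hence $z_i=\zeta_i$.

If $d=2$, expand $Q$ about $p$ and put $g=\nabla Q(p)$. This gives
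$$F^i_{100}=\tfrac a2g_i,\qquad F^i_{200}=\tfrac{a^2}8H_{ii},\qquad F^i_{101}=\tfrac{a^2}4H_{ii}p_i,$$
and the coefficient of $e^{\mathrm j(\alpha_i+\alpha_l)}$ is $a^2H_{il}/4$ for $i\ne l$. The remaining claims follow from (13)–(15) and (3). ∎

*2) Majority and dead-beat properties.* The next two lemmas do not depend on the map.

**Lemma 2.** *For every $t\ge t_0+D+P$, at least $2n+1$ of the times $t-qh$, $q=0,\dots,4n$, are clean. If $\phi$ is constant, this holds for every $t\ge t_0$.*

*Proof.* Consider the intervals $J_{iq}=[t-(q+1)h-D_i,\;t-qh-D_i]$. In the first case they lie in $[t_0,\infty)$. So in both cases $\hat\theta$ is constant on each $J_{iq}$ that meets no pulse.

The interval $J_{iq}$ meets $(kP-h,kP)$ exactly when
$$\Big|\frac{t-D_i}h-q-k(4n+1)\Big|<1.$$
For fixed $i$, this leaves at most two values of the integer $q+k(4n+1)$, and each value determines $q$. The $n$ channels therefore exclude at most $2n$ of the $4n+1$ indices. ∎

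We combine Lemma 2 with an elementary property of the median: if $2n+1$ of $4n+1$ numbers lie in an interval, their median lies in it too.

**Lemma 3.** *If a pulse starts at $\sigma\ge t_0+h$, then*
$$\hat\theta(t)=\Big(1-\int_\sigma^t\mathcal K(s)\,ds\Big)\hat\theta(\sigma)+\int_\sigma^t\mathcal K(s)\eta(s)\,ds,\qquad t\in[\sigma,\sigma+h]. \tag{19}$$
*Consequently, if $t_1\ge t_0+h$ and $|\eta-\theta^\star|_\infty\le r$ on $[t_1,\infty)$, then $|\tilde\theta|_\infty\le r$ on $[t_1+P+h,\infty)$.*

*If $\phi$ is constant, (19) holds on the part of every pulse that lies after $t_0$, with $\sigma$ replaced by $\max\{\sigma,t_0\}$ on the right-hand side, and any $t_1\ge t_0$ is allowed.*

*Proof.* The gain vanishes on $[\sigma-h,\sigma]$, so $\hat\theta(t-h)=\hat\theta(\sigma)$ throughout the pulse. For constant $\phi$, this is also true when $\sigma<t_0+h$. Integrating (9) gives (19).

The right-hand side of (19) is a convex combination. At the end of a complete pulse, the weight of $\hat\theta(\sigma)$ is zero. Some complete pulse lies in $[t_1,t_1+P+h]$, so the bound holds at its end. Later pulses preserve the bound by convexity, and $\hat\theta$ is constant between pulses. ∎

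## IV. Main result, discussion and extension to polynomial maps

### A. Main result

**Theorem 1.** *Fix $n\ge1$, $T^\star>0$, $\mu>0$ and $a\in(0,1)$, and consider the algorithm (8)–(15) with $d=2$. For every $Q\in\mathcal P_2(\mu)$, all constant delays $D_1,\dots,D_n\ge0$, every $t_0$ and every continuous $\phi$, the closed loop has a unique solution on $[t_0,\infty)$, with the following properties.*

*(i) The estimate settles exactly:*
$$\hat\theta(t)=\theta^\star\qquad\text{for all }t\ge t_0+D+T^\star. \tag{20}$$
*This remains true if $\theta$ and $y$ are arbitrary piecewise continuous functions before $t_0$.*

*(ii) There is $\gamma\in\mathcal K_\infty$, which may depend on $Q$ and $D$ but not on $t_0$ or $\phi$, such that*
$$|\tilde\theta(t)|_\infty\le\gamma(\|\phi-\theta^\star\|)\qquad\text{for all }t\ge t_0. \tag{21}$$

*(iii) If $\phi$ is constant, then $\hat\theta(t)=\theta^\star$ for all $t\ge t_0+T^\star$, whatever the delays.*

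*Proof.* Existence and uniqueness were shown in Section III.

(i) Let $t\ge t_0+D+P$. By Lemmas 1 and 2, at least $2n+1$ of the vectors in (10) equal $\theta^\star$. Hence $\eta(t)=\theta^\star$. Lemma 3 with $r=0$ gives $\hat\theta=\theta^\star$ from time $t_0+D+2P+h=t_0+D+T^\star$ onward. This argument uses (1) and (8) only from time $t_0$ on, so the earlier values of $\theta$ and $y$ do not matter.

(ii) Let $E(t)$ be the maximum of $|\tilde\theta|_\infty$ over $[t_0-D-P,t]$. Compare $\hat\theta$ with the constant function $\theta^\star$. For the latter, every time is clean, the samples of $y$ stay in a bounded set, and $\Phi\equiv\theta^\star$.

Both $Q$ and the map from the samples to $\Phi$ are Lipschitz on bounded sets. So there is a continuous nondecreasing function $\Lambda\ge0$ such that
$$|\eta(s)-\theta^\star|_\infty\le\Lambda(E(t))E(t),\qquad t_0\le t\le s\le t+h/L.$$
The integral of $\mathcal K$ over $[t,t+h/L]$ is at most one. Therefore (9) gives
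$$E(t+h/L)\le\psi(E(t)),\qquad \psi(s)=(2+\Lambda(s))s.$$
Let $\gamma$ be the $\lceil L(D+T^\star)/h\rceil$-fold iterate of $\psi\in\mathcal K_\infty$. Then (21) holds up to $t_0+D+T^\star$. After that time it follows from (20).

(iii) Now Lemmas 1 and 2 give $\eta=\theta^\star$ on $[t_0,\infty)$. Apply Lemma 3 with $t_1=t_0$. ∎

After settling, the applied input satisfies $|\theta_i-\theta_i^\star|\le a(2+|\theta_i^\star|)$. The amplitude $a$ can be reduced without affecting (20). Because the probing continues, the algorithm also follows a change of the map, in a time independent of the delays.

**Corollary 1.** *Suppose that, at a time $t_1\ge t_0+D$, the map in (1) is replaced by another member of $\mathcal P_2(\mu)$. Then $\hat\theta(t)$ equals the new maximizer for all $t\ge t_1+T^\star$.*

*Proof.* For $t\ge t_1+P$, every sample used in (10) comes from the new map. Apply Lemmas 1–3 as in part (i). ∎

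### B. Measurement noise and non-quadratic maps

We keep the same algorithm and add to (1) a continuous noise $v$ with $|v(t)|\le\varepsilon$. The next lemma bounds its effect at a clean time.

**Lemma 4.** *Let $Q\in\mathcal P_2(\mu)$ with $\|H\|\le\chi\mu$, and let $t$ be clean with base point $p$. If each sample in (11) is perturbed by at most $\mu a^2\delta$, then*
$$|\Phi(t)-\theta^\star|\le400\,n\chi\delta\,\big(1+|p|+|p-\theta^\star|\big). \tag{22}$$

*Proof.* See Appendix A. ∎

**Theorem 2.** *Let $s_k=t_0+k(D+T^\star)$ for $k=0,1,2,\dots$.*

*(i) Let $Q\in\mathcal P_2(\mu)$ with $\|H\|\le\chi\mu$, and suppose that $\lambda:=800\,n^{3/2}\chi\varepsilon/(\mu a^2)\le\frac12$. Then, for every continuous $\phi$,*
$$|\tilde\theta(t)|_\infty\le\lambda^k\max_{[s_0,s_1]}|\tilde\theta|_\infty+\lambda(1+|\theta^\star|),\qquad t\ge s_k. \tag{23}$$

*(ii) Let $Q$ be continuous on $\mathbb R^n$ and $C^2$ on the ball $|x-\theta^\star|\le r$, with $\nabla Q(\theta^\star)=0$. Suppose that on this ball $-\chi\mu I\le\nabla^2Q\le-\mu I$ and $\nabla^2Q$ is $M$-Lipschitz, with $M>0$. Put*
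$$\rho=\min\Big\{\frac r{2\sqrt n},\frac\mu{2nM}\Big\}.$$
*There is a constant $C$, depending only on $n,\mu,\chi,M,r$ and $|\theta^\star|$, with the following property. If $\nu:=C(a+\varepsilon/a^2)\le\rho/2$, and $\phi$ is constant with $\|\phi-\theta^\star\|\le\rho$, then*
$$|\tilde\theta(t)|_\infty\le2^{1-2^k}\rho+2\nu,\qquad t\ge s_k. \tag{24}$$

The noise margins, the radius $\rho$ and the residual errors are all independent of the delays.

*Proof.* We use the following claim, proved in Appendix B.

**Claim 1.** *Let $G:[0,R]\to[0,R]$ be nondecreasing. Suppose that $|\Phi-\theta^\star|_\infty\le G(|p-\theta^\star|_\infty)$ at every clean time whose base point satisfies $|p-\theta^\star|_\infty\le R$. Suppose also that either $|\tilde\theta|_\infty\le R$ on $[s_0,s_1]$, or $\phi$ is constant and $\|\phi-\theta^\star\|\le R$. Then $|\tilde\theta(t)|_\infty\le G^k(R)$ for $t\ge s_k$, where $G^k$ is the $k$-fold iterate.*

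(i) Apply Lemma 4 with $\delta=\varepsilon/(\mu a^2)$. Since
$$|p|+|p-\theta^\star|\le|\theta^\star|+2\sqrt n\,|p-\theta^\star|_\infty,$$
we may take $G(s)=\lambda s+\frac\lambda2(1+|\theta^\star|)$. Its fixed point $\bar s$ is at most $\lambda(1+|\theta^\star|)$. Use Claim 1 with $R=\max\{\bar s,\max_{[s_0,s_1]}|\tilde\theta|_\infty\}$. The identity $G^k(R)=\bar s+\lambda^k(R-\bar s)$ gives (23).

(ii) Put $B=2\sqrt n+|\theta^\star|+r$ and require $C\ge B$. Consider a clean time with $|p-\theta^\star|_\infty\le\rho$, so that $|p-\theta^\star|\le r/2$. The dither has norm at most $aB\le\nu\le r/2$. Hence all the sampled inputs lie in the ball.

Let $Q_p\in\mathcal P_2(\mu)$ be the second-order Taylor polynomial of $Q$ at $p$. The measured samples differ from those of $Q_p$ by at most $\mu a^2\delta$, where
$$\delta=\frac\varepsilon{\mu a^2}+\frac{MB^3a}{6\mu}.$$
The maximizer $p^+=p-\nabla^2Q(p)^{-1}\nabla Q(p)$ of $Q_p$ satisfies $|p^+-p|\le\chi r$. Taylor's formula for $\nabla Q$ gives
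$$|p^+-\theta^\star|\le\frac M{2\mu}|p-\theta^\star|^2\le\frac{|p-\theta^\star|_\infty^2}{4\rho}.$$
Lemma 4, applied to $Q_p$, gives
$$|\Phi-p^+|\le400n\chi\delta\,(1+|\theta^\star|+r+\chi r)\le\nu$$
for a suitable $C$ with the stated dependence.

Claim 1 therefore applies with $R=\rho$ and $G(s)=s^2/(4\rho)+\nu$. Put $\rho_k=2^{1-2^k}\rho$. Since $\nu\le\rho/2$,
$$G(\rho_k+2\nu)\le\frac{\rho_k^2}{2\rho}+\frac{2\nu^2}\rho+\nu\le\rho_{k+1}+2\nu.$$
Induction gives (24). ∎

### C. Discussion on the main result

We now show which features of Theorem 1 are necessary.

By a *controller* we mean any deterministic causal system that has an internal state, receives $y$, and produces $\hat\theta$ and $\theta$. When restarted at time $t$ from the state it reached at $t$, it responds to $y$ as before. Closed-loop solutions are assumed to exist and to be unique on every interval.

For given delays, a controller *settles in time $\tau$* on a class of maps if $\hat\theta(t)=\theta^\star$ for all $t\ge t_0+\tau$. This is required for every map in the class, every $t_0$, every initial state and every piecewise continuous past of $\theta$.

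A controller is *Lipschitz* if, for fixed initial data and any finite horizon, $y\mapsto(\hat\theta,\theta)$ maps bounded measurable signals to bounded measurable signals and is Lipschitz on bounded sets in the supremum norm. Our algorithm is Lipschitz, because $\eta$ is a locally Lipschitz function of the samples and (8), (9) are affine. By Theorem 1(i), it settles in time $D+T^\star$ on $\mathcal P_2(\mu)$.

**Theorem 3.**

*(i) If a controller settles in time $\tau$ on $\mathcal P_2(\mu)$, then $\tau\ge D$. This holds even if it knows the delays.*

*(ii) Suppose that $\theta=\hat\theta+S(t)$ for a fixed continuous periodic dither $S$, and let $D>0$ be a multiple of its period. If the controller settles on $\mathcal P_2(\mu)$ in time $\tau_0$ when all delays are zero, and in time $\tau_D$ when all equal $D$, then $\tau_0+\tau_D\ge2D$.*

*(iii) If all delays equal $D>0$, no Lipschitz controller settles in a finite time $\tau$ on $\bigcup_{\mu>0}\mathcal P_2(\mu)$. The same is true on $\bigcup_{d\ge2}\mathcal P_d(\mu)$, for any fixed $\mu>0$.*

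*Proof.* Put $q(x)=-\frac\mu2|x|^2$.

(i) Choose $i$ with $D_i=D$, let $u$ be the $i$th coordinate vector, and let $\theta_i=0$ before $t_0$. The maps $q(x-u)$ and $q(x+u)$ agree where $x_i=0$. They therefore produce the same estimate on $[t_0,t_0+D)$, although their maximizers differ.

(ii) Suppose that $\tau_0+\tau_D<2D$, and fix $u\ne0$. We compare three runs.

*First run.* Use the map $q(x-u)$ without delay. Let $t_0$ be a time after settling, and let $X_0$ be the state at $t_0$. From then on, $\hat\theta=u$ and $y=q(S(t))$.

*Second run.* Start at $t_0$ from $X_0$, with the map $q$, delay $D$, and past input $\theta=S$. On $[t_0,t_0+D)$ the output is $q(S(t))$, as in the first run, so $\hat\theta=u$ there. Hence $y=q(u+S(t))$ on $[t_0+D,t_0+2D)$. Put $t_1=t_0+\tau_D$, which is at least $t_0+D$ by (i). On $[t_1,t_0+2D)$ we have
$$\hat\theta=0,\qquad y=q(u+S(t)).$$

*Third run.* Start at $t_1$ from the state reached in the second run, with the map $q(x+u)$ and no delay. The signals just displayed also solve this closed loop. Thus $\hat\theta=0$ at time $t_1+\tau_0<t_0+2D$. The maximizer is $-u$, which is a contradiction.

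(iii) Fix the initial data, a finite $\tau$, and a polynomial $Q_0$. The resulting solution $(\hat\theta^0,\theta^0)$ is bounded up to $t_0+\tau$, by the method of steps. Choose $R\ge1$ with $|\theta^0|\le R-1$ on $[t_0-D,t_0+\tau]$. For another map $Q$, put $\Delta=\max_{|x|\le R}|Q(x)-Q_0(x)|$.

Suppose that $|\theta-\theta^0|\le C_k\Delta\le1$ before $t_0+kD$. Then the outputs differ by $O(\Delta)$ before $t_0+(k+1)D$. By causality and the Lipschitz property, so do the inputs and the estimates. After finitely many steps we obtain, for all small $\Delta$,
$$|\hat\theta(t_0+\tau)-\hat\theta^0(t_0+\tau)|\le C\Delta. \tag{25}$$

For the first class, take $Q_0=0$ and $Q_\pm=-\epsilon|x\mp u|^2$ with $u\neq0$. Settling and (25) would give $2|u|=O(\epsilon)$ as $\epsilon\to0$, which is false.

For the second class, take $Q_0=-\mu|x|^2$. For each integer $k\ge1$, let $W_k$ be a Taylor polynomial of $\cos$ at zero whose degree is $2$ modulo $4$. Take the degree so large that $W_k$ and its first two derivatives are within $1/4$ of those of $\cos$ on $[-kR-1,kR+1]$. Taylor polynomials of $\cos$ whose degree is divisible by four majorize $\cos$ on $\mathbb R$. Since $-W_k''$ is one of these, $W_k''\le1$ everywhere. Hence
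$$Q_k(x)=Q_0(x)+\mu k^{-2}W_k(kx_1-1)$$
belongs to the class, and $\Delta\le2\mu/k^2$. Moreover,
$$\partial_1Q_k(0)\ge\frac\mu k\Big(\sin1-\frac14\Big)\ge\frac\mu{2k},\qquad |\partial_1^2Q_k|\le4\mu\quad\text{for }|x_1|\le R.$$
So the maximizer of $Q_k$ has first coordinate at least $1/(8k)$. Settling and (25) would give $1/(8k)\le2C\mu/k^2$, which fails for large $k$. ∎

Part (i) shows that (20) is optimal up to the arbitrary constant $T^\star$. It is consistent with Theorem 1(iii), where the dither is already running before $t_0$. Part (ii) shows that a fixed periodic dither, as used in [6], [20], cannot give the settling time $D+T^\star$ for all delays, however much memory the controller has. Part (iii) shows that a Lipschitz controller needs the curvature bound, and also the degree bound in the next subsection.

### D. Exact extremum seeking for polynomial maps

Let $d\ge4$ and $N=2d$. We keep (5)–(12) and replace (13)–(15). For $m$ with nonnegative entries and $|m|_1\le d$, define
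$$\hat F_m=\operatorname{Re}\Big(c_{m\cdot\kappa}\prod_i\bar z_i^{\ell_i(m)}\Big),$$
and extend $\hat F_m$ to be even in each entry of $m$. Estimate the base point by
$$\hat p_i=\frac{\hat F^i_{101}-\hat F^i_{301}}{2\min\{\hat F^i_{200}-\hat F^i_{202},\,-\mu a^2/8\}}. \tag{26}$$

On polynomials of degree at most $d$, define the linear operator
$$(A_pf)(x)=\big\langle f\big((x_i+a\cos\beta_i+ap_i\cos\gamma_i)_{i=1}^n\big)\big\rangle.$$
The operator $I-A_p$ lowers the degree. Hence $A_p^{-1}=\sum_{l=0}^d(I-A_p)^l$, which depends polynomially on $p$.

Let $T_l$ be the Chebyshev polynomials. Let $\mathcal M$ be the set of $m$ with $|m|_1\le d$ and $m_{i2}=m_{i3}=0$ for all $i$. Set
$$\hat Q=A_{\hat p}^{-1}\Big[\sum_{m\in\mathcal M}\hat F_m\prod_iT_{|m_{i1}|}\Big(\frac{x_i-\hat p_i}a\Big)\Big],\qquad \Phi=\arg\max\,\operatorname{Proj}\hat Q, \tag{27}$$
where $\operatorname{Proj}$ is the Euclidean projection, in coefficient space, onto the closed convex set $\mathcal P_d(\mu)$.

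**Theorem 4.** *With (26), (27) in place of (13)–(15), $\Phi$ is still a locally Lipschitz function of the samples. Theorem 1 and Corollary 1 hold with $\mathcal P_d(\mu)$ in place of $\mathcal P_2(\mu)$.*

*Proof.* The coefficients of $\hat Q$ are locally Lipschitz in the samples, and the projection is nonexpansive. If $f_1,f_2\in\mathcal P_d(\mu)$ have maximizers $x^1,x^2$, strong concavity gives
$$\mu|x^1|\le|\nabla f_1(0)|,\qquad \mu|x^1-x^2|\le|\nabla(f_2-f_1)(x^1)|.$$
So the maximizer is locally Lipschitz in the coefficients. This proves the first assertion.

Now let $t$ be clean with base point $p$. By Lemma 1, $\hat F_m=F_m$. Put
$$I_i=\tfrac{a^2}3\langle Q_{ii}\sin^4\alpha_i\sin^2\gamma_i\rangle\le-\tfrac{\mu a^2}{16}.$$
Apply (17) in $\alpha_i$ with $A=a$, and in $\gamma_i$ with $A=ap_i$. We obtain
$$F^i_{101}-F^i_{301}=4\langle F\sin^2\alpha_i\cos\alpha_i\cos\gamma_i\rangle=4p_iI_i,$$
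$$F^i_{200}-F^i_{202}=2\langle F\cos2\alpha_i\sin^2\gamma_i\rangle=2I_i.$$
Thus (26) gives $\hat p=p$.

Averaging (16) over $\beta$ and $\gamma$, and using evenness, gives
$$(A_pQ)\big((p_i+a\cos\alpha_i)_{i=1}^n\big)=\sum_{m\in\mathcal M}F_m\prod_i\cos(m_{i1}\alpha_i).$$
The polynomial in brackets in (27) therefore agrees with $A_pQ$ on a cube, and hence everywhere. So $\hat Q=Q$ and $\Phi(t)=\theta^\star$.

Local Lipschitz continuity and exactness at clean times are the only properties of $\Phi$ used in the proofs of Theorem 1 and Corollary 1. ∎

Unlike (15), the last step of (27) is not given in closed form. We make no claim about its computational cost.

## V. Worked example

We take the scalar example of [20], with $Q(\theta)=5-0.4(\theta-2)^2$, $D=5$, $t_0=0$ and $\phi\equiv-5$. The closed loop can be solved by hand, so the values below come from formulas and not from simulation.

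Choose $\mu=0.5$, $a=0.1$, $T^\star=1.1$, $k_1=1$ and $L=65$. Then $h=0.1$, $P=0.5$ and $\omega=20\pi$. The highest dither frequency is $16\omega\approx1005$, close to the value $1000$ used in [20].

Every $t\le5.4$ is clean with base point $-5$, and (4) gives
$$c_1=0.28\,\zeta,\qquad c_2=-0.001\,\zeta^2,\qquad c_5=-0.002\,\zeta^5,\qquad c_{17}=0.01\,\zeta^{17}.$$
Hence $\hat g=5.6$, $\hat H=-0.8$, $\hat p=-5$ and $\Phi=2$. The estimate is
$$\hat\theta(t)=\begin{cases}-5,&0\le t\le0.4,\\[2pt]-5+7\Big[10(t-0.4)-\dfrac{\sin20\pi t}{2\pi}\Big],&0.4\le t\le0.5,\\[6pt]2,&t\ge0.5.\end{cases}$$

Between $t=0.5$ and $t=5.4$, the output still shows the old gradient $5.6$. The estimate does not move, because the output also shows that this gradient belongs to the point $-5$. From $t=5.5$ on, $5-y(t)\le0.064$.

The function $\hat\theta$ would be the same for any other delay. For $D=5$ and an arbitrary history, Theorem 1 guarantees settling by $t=6.1$. The settling time reported in [20], with the delay known, is $50$. The price of the short pulse is a high update rate, whose peak here is $140$.

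## VI. Conclusion

For quadratic maps with a known curvature bound, one algorithm with a bounded periodic gain brings the estimate exactly to the maximizer and keeps it there, for all constant input delays and all initial histories. Its settling time exceeds the unavoidable delay by an arbitrary prescribed amount. The design rests on a dither that carries the estimate through the plant, and it extends to strongly concave polynomials of bounded degree. Time-varying delays, dynamic plants and global convergence for non-polynomial maps are not covered.

## Appendix

### A. Proof of Lemma 4

Note that $\chi\ge1$, and put $g=H(p-\theta^\star)$. Each $c_k$ changes by at most $\mu a^2\delta$. The two projections in (12) therefore change by at most $4\delta$ and $8\delta$, respectively. All the factors have modulus at most one, so
$$|z_i-\zeta_i|\le4\delta+2\cdot8\delta=20\delta.$$
Consequently, the product of a harmonic with $l$ factors $\bar z_i$ changes by at most $\mu a^2\delta+20l\delta|c|$, where $c$ is the unperturbed harmonic. The coefficients computed in Lemma 1 now give
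$$|\hat g_i-g_i|\le2\mu a\delta+20\delta|g_i|,$$
$$|\hat H_{il}-H_{il}|\le8\mu\delta+40\delta|H_{il}|\le48\chi\mu\delta,$$
$$|\hat b_i-H_{ii}p_i|\le4\mu\delta+340\chi\mu\delta|p_i|.$$

The denominator in (14) has modulus at least $\mu$ and is within $48\chi\mu\delta$ of $H_{ii}$. Hence
$$|\hat p-p|\le4\sqrt n\,\delta+388\chi\delta|p|.$$

Nonexpansiveness in the Frobenius norm gives $\|[\hat H]_\mu-H\|\le48n\chi\mu\delta$. Also $\|[\hat H]_\mu^{-1}\|\le1/\mu$ and $|g|\le\chi\mu|p-\theta^\star|$. From
$$[\hat H]_\mu^{-1}\hat g-H^{-1}g=[\hat H]_\mu^{-1}\big[\hat g-g+(H-[\hat H]_\mu)(p-\theta^\star)\big]$$
we obtain
$$\big|[\hat H]_\mu^{-1}\hat g-H^{-1}g\big|\le2\sqrt n\,\delta+68n\chi\delta|p-\theta^\star|.$$
Adding this to the bound on $|\hat p-p|$, and using (3) and (15), gives (22). ∎

### B. Proof of Claim 1

*Step 1: the bound $R$ holds for all time.* Consider the first alternative, and suppose that $|\tilde\theta|_\infty\le R$ on $[t_0,t']$ for some $t'\ge s_1$. Let $t\in[t_0+D+P,\,t'+h]$. If $t-qh$ is clean, its base point has coordinates $\hat\theta_i(t-(q+1)h-D_i)$. These are values at times in $[t_0,t']$. Lemma 2 and the median property therefore give
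$$|\eta(t)-\theta^\star|_\infty\le G(R)\le R.$$

At most one pulse meets $[t',t'+h]$, and it starts after $t'-h\ge t_0+D+P$. By (19), and since $\hat\theta$ is constant off the pulses, the bound $R$ extends to $t'+h$. Induction extends it to $[t_0,\infty)$.

In the second alternative, the same induction starts at $t'=t_0$. It uses the statements of Lemmas 2 and 3 for constant $\phi$, together with the bound on the history.

*Step 2: iteration.* Suppose that $|\tilde\theta|_\infty\le G^k(R)$ on $[s_k,\infty)$. For $t\ge s_k+D+P$, every base point involved in (10) consists of values taken from time $s_k$ on. Lemma 2 and the median property give $|\eta(t)-\theta^\star|_\infty\le G^{k+1}(R)$. By Lemma 3, the same bound holds for $\tilde\theta$ from time $s_k+D+2P+h=s_{k+1}$ onward. ∎
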